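# A short Fourier proof of the minimax rate for optimal treatment values with discrete covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short, self-contained proof of the minimax theorem of CausalSmith [2026] for the optimal-treatment value with a binary treatment, a binary outcome and $d$ covariate cells. The proof also determines the dependence on the overlap parameter $\epsilon$. For every sample size $n$, with universal constants,
$$\mathfrak R_{n,d,\epsilon}\asymp\min\Big\{1,\frac{d}{\epsilon n\log(ed)}\Big\}.$$
Both bounds use the square roots of the cell probabilities as parameters. For the upper bound, a chi-square draw turns each Poisson count exactly into the absolute value of a Gaussian observation, and one deconvolution kernel then serves all cells. For the lower bound, two fixed densities proportional to $(\sin u/u)^4(1\pm\cos 6u)$ serve as priors at every sample size, and one contour shift shows that they cannot be distinguished. The proof of the rate uses no pilot sample, no polynomial approximation and no moment matching.

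## 1 Introduction

The optimal-treatment value is the mean outcome when each covariate cell receives its better arm. It is a sum of maxima, so it has a kink wherever the two arms tie. CausalSmith [2026, Theorem 3] showed that, for fixed overlap $\epsilon$ and all $n\ge1$, $d\ge2$, its minimax squared risk satisfies
$$c_\epsilon\min\Big\{1,\frac d{n\log(ed)}\Big\}\le\mathfrak R_{n,d,\epsilon}\le C_\epsilon\min\Big\{1,\frac d{n\log(ed)}\Big\}.\tag{1}$$
That theorem also says that the causal and observed-law risks coincide, and that a "Jackson factorial" estimator attains the rate.

The original upper bound localizes each cell with a pilot sample, builds a tensor polynomial on a random rectangle, bounds its coefficients and factorial moments, and controls clipping and pilot failure. The original lower bound treats dense, intermediate and saturated sampling separately. It imports the priors of Cai and Low [2011] and the $L_1$ lower bound of Jiao et al. [2018].

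Localization is needed there because Poisson noise depends on the unknown mean. We remove that dependence. If $N\sim\mathrm{Pois}(\theta^2/2)$ and $W^2$ is chi-square with $2N+1$ degrees of freedom, then $W$ has exactly the law of $|\theta+Z|$, with $Z$ standard normal. This holds however small $\theta$ is. The target is even in $\theta$, so the lost sign does not matter, and the upper bound becomes a bias and variance calculation for one convolution.

For the converse, the priors differ only at frequencies bounded away from zero. The Poisson likelihood is an entire function of the square root of its mean, and its $\ell_1$ norm depends only on the imaginary part of that root. A contour shift therefore bounds the total variation distance, whether cells are nearly empty or heavily sampled. The priors do not vary with $n$, $d$ or $\epsilon$, so the law of large numbers separates the values.

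Section 2 credits earlier work, Sections 3 and 4 give the model and results, and Section 5 discusses them. The proof consists of four short lemmas (Appendices A and B) and their assembly (Appendix D). Appendix E is not needed for the rate. It proves the clause about the Jackson factorial estimator, so that every assertion of the original theorem is covered.

## 2 Related work

The model, the fixed-overlap theorem and the extension $f$ in Definition 3 are due to CausalSmith [2026], who leave vanishing overlap outside their scope. Zeng et al. [2024] study average treatment effects with many discrete cells. Koch et al. [2026] and Meisami [2026] obtain rates for optimal values with weak signals and in linear bandits. The latter again uses a split-sample polynomial estimator and the Cai–Low priors.

The standard approach to nonsmooth functionals pairs approximation with moment matching [Lepski et al., 1999, Cai and Low, 2011, Valiant and Valiant, 2011, Jiao et al., 2015, Wu and Yang, 2016]. For Lipschitz functionals, Hao and Orlitsky [2019] and Han and Shiragur [2020] piece together local polynomials, and Hao and Li [2020] treat several distributions by Bessel smoothing. The closest precursor is the $L_1$ analysis of Jiao et al. [2018], whose lower bound assumes $d/\log d\lesssim n\le d^{O(1)}$. Their Remark 2 identifies the cellwise bias bound that we also aim for, and obtains it near the origin by factoring through square roots.

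Our tools are classical. The chi-square identity is the Poisson mixture form of the noncentral chi-square law [Johnson et al., 1995, Chapter 29]. Approximate square-root couplings of Poisson and Gaussian experiments appear in Brown et al. [2004]. Deconvolution kernels, and oscillating perturbations as lower-bound devices, come from Carroll and Hall [1988], Stefanski and Carroll [1990] and Fan [1991]. Lepski et al. [1999] already undo Gaussian noise frequency by frequency to estimate an $L_1$ norm. Polyanskiy and Wu [2019] use complex analysis for Poisson mixtures, and Teh and Polyanskiy [2023] use it to compare Poisson and Gaussian mixtures with bounded means. Our contribution is to combine these tools in the square-root parameter, where the estimates hold uniformly over all means. We know of no earlier proof of a rate such as (1) along these lines.

## 3 Setup and assumptions

Throughout, $n\ge1$, $d\ge2$, $0<\epsilon<1/2$, and
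$$L=\log(ed)\in[1,d],\qquad\rho=\min\Big\{1,\frac d{\epsilon nL}\Big\}.$$
We write $|\cdot|$ for the Euclidean norm, $u^+=\max\{u,0\}$, and $\Pi$ for projection onto $[0,1]$. Constants in $\lesssim$ and $\asymp$ are universal, except in Appendix E.

**Assumption 1 (Sampling).** The data are $n$ independent copies of $(X,A,Y)\in[d]\times\{0,1\}^2$ with law $\mathbb P$.

Write $p_x=\mathbb P(X=x)$, $\pi_x=\mathbb P(A=1\mid X=x)$ and $\mu_{ax}=E(Y\mid X=x,A=a)$. The vector $q_x\in\mathbb R_+^4$ has coordinates $q_{j,x}=\mathbb P(X=x,A=a,Y=y)$, indexed by $j=(a,y)$.

**Assumption 2 (Overlap).** $\epsilon\le\pi_x\le1-\epsilon$ whenever $p_x>0$.

**Definition 1 (Value and risk).** Let $\mathcal D_{d,\epsilon}$ be the set of laws satisfying Assumption 2. Put
$$\Psi(\mathbb P)=\sum_{x:\,p_x>0}p_x\max_a\mu_{ax},\qquad R(\widehat V)=\sup_{\mathbb P\in\mathcal D_{d,\epsilon}}E_{\mathbb P}\{\widehat V-\Psi(\mathbb P)\}^2,\qquad\mathfrak R_{n,d,\epsilon}=\inf_{\widehat V}R(\widehat V),$$
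where $\widehat V$ ranges over real functions of the sample.

**Definition 2 (Causal problem).** The causal class consists of the laws of $(X,A,Y,Y(0),Y(1))$ with binary potential outcomes, $Y=Y(A)$, $Y(a)\perp A\mid X$ for each $a$, and observed margin in $\mathcal D_{d,\epsilon}$. The target is $V^\star=E\max_aE\{Y(a)\mid X\}$. Its minimax squared risk, based on the observed sample, is $\mathfrak R^{\rm causal}_{n,d,\epsilon}$.

**Definition 3 (Cell function).** For $u\in\mathbb R_+^4$ and $\theta\in\mathbb R^4$, put $f(0)=0$ and
$$f(u)=\max_a\frac{\|u\|_1\,u_{a1}}{\max\{u_{a0}+u_{a1},\ \epsilon\|u\|_1\}},\qquad F(\theta)=f\big((\theta_j^2)_j\big).$$

**Proposition 1 (Cell decomposition).** *The function $f$ is positively homogeneous of degree one and $3\epsilon^{-1}$-Lipschitz for $\|\cdot\|_1$. On $\mathcal D_{d,\epsilon}$, $\Psi=\sum_xf(q_x)$. For all $\theta,v\in\mathbb R^4$,*
$$|F(\theta+v)-F(\theta)|\le3\epsilon^{-1/2}\,|v|\,(2|\theta|+|v|).\tag{2}$$

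The square-root parameter replaces $\epsilon^{-1}$ by $\epsilon^{-1/2}$. This is why the upper bound has the correct dependence on overlap.

**Proposition 2 (Causal identification).** $\mathfrak R^{\rm causal}_{n,d,\epsilon}=\mathfrak R_{n,d,\epsilon}$.

## 4 Main results

The estimator applies one function $T$ to every cell.

**Definition 4 (Deconvolved cell function).** On $\mathbb R^4$, let $\omega(\xi)=\exp\{1-(1-4|\xi|^2)^{-1}\}$ for $|\xi|<1/2$, and $\omega(\xi)=0$ otherwise. Put
$$G(v)=\frac1{(2\pi)^4}\int e^{i\langle\xi,v\rangle}\,\omega(\xi/\sqrt L)\,e^{|\xi|^2/2}\,d\xi,\qquad T=F*G.$$

The kernel $G$ is a real radial Schwartz function, and $0\le F(\theta)\le|\theta|^2$. Hence $T$ is well defined and, like $F$, even in each coordinate.

**Algorithm 1 (Deconvolution estimator $\widehat V^{\rm D}$).**

1. Draw $M\sim\mathrm{Pois}(n/2)$. If $M>n$, set $\widetilde V=0$ and go to step 4.
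2. Let $N_{j,x}$ count the atom $(x,j)$ among the first $M$ observations. Given the counts, independently draw $W_{j,x}\ge0$ with $W_{j,x}^2\sim\chi^2_{2N_{j,x}+1}$.
3. Set $\widetilde V=\Pi\big(n^{-1}\sum_xT(W_x)\big)$, where $W_x=(W_{j,x})_j$.
4. Output $\widehat V^{\rm D}=E(\widetilde V\mid\text{sample})$.

**Theorem 1 (Deconvolution risk bound).** $R(\widehat V^{\rm D})\lesssim\rho$.

No estimator does better in any regime.

**Theorem 2 (Minimax lower bound).** $\mathfrak R_{n,d,\epsilon}\gtrsim\rho$.

The two bounds and Proposition 2 give the main result.

**Theorem 3 (Matched rate).** *There are universal constants $0<c\le C<\infty$ such that, for all $n\ge1$, $d\ge2$ and $0<\epsilon<1/2$,*
$$c\min\Big\{1,\frac d{\epsilon n\log(ed)}\Big\}\le\mathfrak R^{\rm causal}_{n,d,\epsilon}=\mathfrak R_{n,d,\epsilon}\le R(\widehat V^{\rm D})\le C\min\Big\{1,\frac d{\epsilon n\log(ed)}\Big\}.$$
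*In particular, (1) holds with $c_\epsilon=c$ and $C_\epsilon=C/\epsilon$.*

## 5 Discussion and limitations

Theorem 3 allows $\epsilon$ to shrink with $n$. The effective sample size is $\epsilon n$, and uniformly consistent estimation is possible exactly when $d/\log(ed)=o(\epsilon n)$.

The original theorem names its own estimator $\widehat V^{\rm JF}$, whose definition is recalled in Appendix E. That clause also has a short proof.

**Proposition 3 (Jackson factorial clause).** *With tuning constants $H_0=32$, $\kappa=1/256$ and $D_0=3$, we have $R(\widehat V^{\rm JF})\le C_\epsilon\min\{1,d/(nL)\}$ for all $n\ge1$ and $d\ge2$.*

Theorem 3 and Proposition 3 together contain all of CausalSmith [2026, Theorem 3].

### 5.1 Limitations and future work

The constants are not optimized, and we make no claim about practical performance. The estimator uses $d$ and $\epsilon$, as does the original one. The question of a sharp asymptotic constant, raised by CausalSmith [2026], is not answered here.

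# Appendices

## A Gaussian ingredients for the upper bound

Let $\varphi$ be the standard normal density.

**Lemma 1 (From Poisson to folded Gaussian).** *Let $N\sim\mathrm{Pois}(\theta^2/2)$ and, given $N$, let $W\ge0$ satisfy $W^2\sim\chi^2_{2N+1}$. Then $W$ has the law of $|\theta+Z|$, where $Z\sim N(0,1)$.*

*Proof.* Given $N=k$, the density of $W$ on $(0,\infty)$ is $2\varphi(w)w^{2k}\,2^kk!/(2k)!$. Its unconditional density is therefore
$$2\varphi(w)e^{-\theta^2/2}\sum_{k\ge0}\frac{(\theta w)^{2k}}{(2k)!}=2\varphi(w)e^{-\theta^2/2}\cosh(\theta w)=\varphi(w-\theta)+\varphi(w+\theta).\qquad\square$$

**Lemma 2 (One-cell bias and variance).** *For $\theta\in\mathbb R^4$ and $Z\sim N(0,I_4)$,*
$$|ET(\theta+Z)-F(\theta)|\lesssim\epsilon^{-1/2}\Big(\frac{|\theta|}{\sqrt L}+\frac1L\Big),\qquad\operatorname{Var}T(\theta+Z)\lesssim\epsilon^{-1}\sqrt d\,(1+|\theta|^2).$$

*Proof.*

1. *Bias.* Let $k$ be the fixed Schwartz function with Fourier transform $\omega$, so $\int k=\omega(0)=1$. Convolving $G$ with the density of $Z$ cancels the factor $e^{|\xi|^2/2}$ in its transform. Thus
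$$ET(\theta+Z)-F(\theta)=\int\{F(\theta-v/\sqrt L)-F(\theta)\}\,k(v)\,dv.$$
Now apply (2), using $\int(|v|+|v|^2)|k(v)|\,dv<\infty$.

2. *Size of the kernel.* The transform $\widehat G(\xi)=\omega(\xi/\sqrt L)e^{|\xi|^2/2}$ is supported in the ball $|\xi|\le\sqrt L/2$, of volume $O(L^2)$. Its derivatives of order at most six are $O(L^3e^{L/8})$. Integration by parts gives
$$(1+|v|^2)^3|G(v)|\le\|(1-\Delta)^3\widehat G\|_{L^1}\lesssim L^5e^{L/8}\lesssim d^{1/4}.$$
In dimension four this implies $\int(1+|v|)|G(v)|\,dv\lesssim d^{1/4}$.

3. *Variance.* By (2) and step 2,
$$|T(\theta+Z)-T(\theta)|\le\int|F(\theta-v+Z)-F(\theta-v)|\,|G(v)|\,dv\lesssim\epsilon^{-1/2}d^{1/4}|Z|(1+|\theta|+|Z|).$$
Square and take expectations. $\square$

## B Oscillating priors and lower-bound details

Define
$$g(u)=\frac3{2\pi}\Big(\frac{\sin u}u\Big)^4,\qquad g_0(u)=g(u)(1+\cos6u),\qquad g_1(u)=g(u)(1-\cos6u).$$
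The function $g$ is an even probability density with finite variance, and it is entire. Its Fourier transform $\widehat g$ is a positive multiple of the fourfold convolution of $\mathbf 1_{[-1,1]}$. So $\widehat g$ is even, nonnegative and supported in $[-4,4]$. Since $\widehat g(6)=0$, both $g_0$ and $g_1$ are even probability densities with finite variance. Write $E_i$ for expectation when $U\sim g_i$.

**Lemma 3 (Separation).** $E_1U^+>E_0U^+$.

*Proof.* Use $|u|=\pi^{-1}\int_{\mathbb R}(1-\cos tu)\,t^{-2}dt$. Fubini's theorem applies because $\int|u|g(u)\,du<\infty$. With $\widehat g(6)=0$, it gives
$$E_1U^+-E_0U^+=-\int|u|\,g(u)\cos6u\,du=\frac1{2\pi}\int\frac{\widehat g(t-6)+\widehat g(t+6)}{t^2}\,dt>0.\qquad\square$$

**Lemma 4 (Indistinguishability).** *For $j\in\{0,1\}^2$, let $\lambda_j(u)=\beta_j+(\gamma_j+\delta u)^2$, with $\beta_j\ge0$, $\gamma_j,\delta\in\mathbb R$ and $8\delta^2L\le1$. Let $\mathbb M_i$ be the mixture of $\bigotimes_j\mathrm{Pois}(\lambda_j(U))$ over $U\sim g_i$. Then $\mathrm{TV}(\mathbb M_0,\mathbb M_1)\le1/(ed)$.*

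*Proof.* For $k\in\mathbb Z_{\ge0}^4$, the likelihood $P_k(z)=\prod_je^{-\lambda_j(z)}\lambda_j(z)^{k_j}/k_j!$ is entire. Since $\beta_j\ge0$ and $|w|^2-\operatorname{Re}(w^2)=2(\operatorname{Im}w)^2$, on the strip $0\le\operatorname{Im}z\le L$ we have
$$\sum_k|P_k(z)|=\exp\sum_j\{|\lambda_j(z)|-\operatorname{Re}\lambda_j(z)\}\le\exp\{8\delta^2(\operatorname{Im}z)^2\}\le e^L.$$
On the same strip, $|g(z)|\le\frac3{2\pi}e^{4L}|z|^{-4}$. Hence Cauchy's theorem moves the integral of $P_k(z)g(z)e^{6iz}$ from $\mathbb R$ to $\mathbb R+iL$. Since $L\ge1$, we also have $\int|g(u+iL)|\,du\le e^{4L}$. Therefore
$$\mathrm{TV}(\mathbb M_0,\mathbb M_1)=\sum_k\Big|\operatorname{Re}\int_{\mathbb R}P_k(u)g(u)e^{6iu}du\Big|\le e^{-6L}\int\sum_k|P_k(u+iL)|\,|g(u+iL)|\,du\le e^{-L}.\qquad\square$$

The bound does not involve $\beta_j$ or $\gamma_j$. This is why one construction covers sparse and dense sampling.

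## C Verification note

The proofs here have not been machine-checked. No lemma of CausalSmith [2026] and no published minimax or approximation theorem is assumed. Beyond basic analysis and probability, we use three textbook facts.

- The atom counts of $\mathrm{Pois}(m)$ independent draws from a finite law $q$ are independent $\mathrm{Pois}(mq_j)$ variables.
- The two error probabilities of any test, randomized or not, sum to at least $1-\mathrm{TV}$. Over products, $\mathrm{TV}$ is subadditive and $1+\chi^2$ is multiplicative. Also $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.
- In Appendix E only, we use Bernstein's inequality for $N\sim\mathrm{Pois}(\lambda)$: $\Pr(|N-\lambda|>\sqrt{2\lambda t}+t)\le2e^{-t}$ for $t>0$.

## D Proofs of the main results

**Proof of Proposition 1.** Homogeneity is clear. Under overlap, each arm of cell $x$ has mass at least $\epsilon p_x$, so $f(q_x)=p_x\max_a\mu_{ax}$.

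Suppose $s,t,D$ are nonnegative $1$-Lipschitz functions with $D>0$, $t\le D$ and $s\le BD$. With primes denoting values at a second point,
$$\frac{st}D-\frac{s't'}{D'}=\frac{t'}{D'}(s-s')+\frac sD(t-t')+\frac sD\frac{t'}{D'}(D'-D).$$
So $st/D$ is $(1+2B)$-Lipschitz. We apply this twice away from the origin, extend to the origin by continuity, and maximize over $a$.

- With $s=\|u\|_1$, $t=u_{a1}$ and $D=\max\{u_{a0}+u_{a1},\epsilon s\}$, it shows that $f$ is $3\epsilon^{-1}$-Lipschitz for $\|\cdot\|_1$.
- With $s=|\theta|$, $t=|\theta_{a1}|$ and $D=\max\{|(\theta_{a0},\theta_{a1})|,\sqrt\epsilon\,s\}$, it shows that $\sqrt F$ is $3\epsilon^{-1/2}$-Lipschitz for $|\cdot|$.

Since $\sqrt{F(\theta)}\le|\theta|$, factoring a difference of squares gives (2). $\square$

**Proof of Proposition 2.** For a law in the causal class and a cell with $p_x>0$, overlap, exchangeability and consistency give $E\{Y(a)\mid X=x\}=E\{Y(a)\mid X=x,A=a\}=\mu_{ax}$. So $V^\star$ equals $\Psi$ of the observed margin. Every $\mathbb P\in\mathcal D_{d,\epsilon}$ is such a margin: draw $X\sim p$, then independent Bernoulli variables $A,Y(0),Y(1)$ with means $\pi_X,\mu_{0X},\mu_{1X}$, and set $Y=Y(A)$. Each estimator thus has the same worst-case risk in both problems. $\square$

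**Proof of Theorem 1.** The estimator and the target lie in $[0,1]$, so the risk is at most $1$. It therefore suffices to prove the bound $O\{d/(\epsilon nL)\}$ when $d\le nL$.

Extend the sample to an infinite i.i.d. sequence. Let $V^\circ=n^{-1}\sum_xT(W_x)$ be computed from its first $M$ terms, even if $M>n$. By Jensen's inequality, and because $\Pi$ cannot increase the distance to $\Psi$,
$$E(\widehat V^{\rm D}-\Psi)^2\le E(V^\circ-\Psi)^2+\Pr(M>n).\tag{3}$$
Chebyshev's inequality bounds the last term by $2/n\le2d/(nL)$.

Put $\theta_{j,x}=\sqrt{nq_{j,x}}$. Then $\sum_xF(\theta_x)=n\Psi$ and $\sum_x|\theta_x|^2=n$, so $\sum_x|\theta_x|\le\sqrt{dn}$. The counts are independent $\mathrm{Pois}(\theta_{j,x}^2/2)$ variables. By Lemma 1 and the evenness of $T$, the variables $T(W_x)$ are independent with the laws of $T(\theta_x+Z)$. Summing Lemma 2 over cells gives
$$E(V^\circ-\Psi)^2\lesssim\frac1\epsilon\Big(\sqrt{\frac d{nL}}+\frac d{nL}\Big)^2+\frac{\sqrt d\,(d+n)}{\epsilon n^2}\lesssim\frac d{\epsilon nL}.$$
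The last step uses $d\le nL$ and $L^2\lesssim\sqrt d$. $\square$

**Proof of Theorem 2.** Fix an estimator $\widehat V$ and write $R=R(\widehat V)$.

1. *The laws.* Let $\eta\in(0,1/8]$ be a universal constant, chosen in step 2. Put $\alpha=\eta\sqrt\rho$, $s=8\epsilon n/d$, and
$$\lambda_{11}(u)=s(1+\alpha u)^2,\qquad\lambda_{10}(u)=s(1-\alpha u)^2,\qquad\lambda_{00}(u)=\lambda_{01}(u)=s(\epsilon^{-1}-1+\alpha^2u^2).$$
These have the form in Lemma 4, with $\delta^2=s\alpha^2\le1/(8L)$. Their sum is $(16n/d)\,w(u)$, where $w(u)=1+2\epsilon\alpha^2u^2\in[1,\,1+\alpha^2u^2]$.

   For $U\in\mathbb R^d$, let $\mathbb P_U$ have atom masses proportional to $\lambda_j(U_x)$. Then
$$p_x=\frac{w(U_x)}{\sum_{x'}w(U_{x'})},\qquad\pi_x=\frac{\epsilon(1+\alpha^2U_x^2)}{1+2\epsilon\alpha^2U_x^2}\in[\epsilon,\tfrac12],\qquad\mu_{0x}=\frac12,\qquad\mu_{1x}=\frac12+\frac{\alpha U_x}{1+\alpha^2U_x^2}.$$
So $\mathbb P_U\in\mathcal D_{d,\epsilon}$ for every $U$. Under hypothesis $i\in\{0,1\}$, draw $U_1,\dots,U_d$ independently from $g_i$.

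2. *The values separate.* We have $\Psi(\mathbb P_U)=\frac12+\alpha S$, with $S=\sum_xp_xU_x^+/(1+\alpha^2U_x^2)$. The bounds on $w$ and $\alpha\le\eta$ give
$$\frac{d^{-1}\sum_xU_x^+/(1+\eta^2U_x^2)}{1+\eta^2d^{-1}\sum_xU_x^2}\le S\le\frac1d\sum_xU_x^+.$$
Neither bound involves $n$ or $\epsilon$. Let $d\to\infty$ and apply the law of large numbers. Under hypothesis $0$, the upper bound tends to $E_0U^+$. Under hypothesis $1$, the lower bound tends to
$$\frac{E_1\{U^+/(1+\eta^2U^2)\}}{1+\eta^2E_1U^2}.$$
This limit tends to $E_1U^+$ as $\eta\to0$, so by Lemma 3 we can fix $\eta$ for which it exceeds $E_0U^+$. Hence there are universal constants $\tau$, $\zeta>0$ and $d_0$ such that, for $d\ge d_0$,
$$\Pr\nolimits_0(S\le\tau-\zeta)\ge0.9,\qquad\Pr\nolimits_1(S\ge\tau+\zeta)\ge0.9.\tag{4}$$

3. *Testing, for $d\ge d_0$.* Given $U$, observe independent counts $N_{j,x}\sim\mathrm{Pois}(\lambda_j(U_x))$. Under hypothesis $i$ the table has law $\mathbb M_i^{\otimes d}$. By Lemma 4, the two laws are within $1/e$ in total variation.

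   Given $U$, the total count $M$ is Poisson with mean at least $16n$. So $\Pr(M<n\mid U)\le16/225<0.1$ by Chebyshev's inequality. If $M\ge n$, list the counted observations in uniformly random order and apply $\widehat V$ to the first $n$. Given $U$ and $M$, these are i.i.d. from $\mathbb P_U$.

   Decide for hypothesis $1$ exactly when $M\ge n$ and $\widehat V>\frac12+\alpha\tau$. An error requires that the relevant event in (4) fails, or $M<n$, or $|\widehat V-\Psi(\mathbb P_U)|\ge\alpha\zeta$. Adding the two error probabilities and using Markov's inequality,
$$1-\frac1e\le2\Big(0.1+0.1+\frac R{\alpha^2\zeta^2}\Big).$$
Thus $R\ge\eta^2\zeta^2\rho/10$.

4. *Bounded $d<d_0$.* Put all mass on one cell, with propensity $\epsilon$ and control mean $1/2$. Let the treated mean be $1/2$ or $1/2+t$, where $t>0$ and $t^2=\frac18\min\{1,1/(\epsilon n)\}$. The two sample laws satisfy $1+\chi^2=(1+4\epsilon t^2)^n\le e^{1/2}$, so $\mathrm{TV}\le1/2$. The values differ by $t$. Thresholding $\widehat V$ at their midpoint gives $1/2\le8R/t^2$, so $R\ge t^2/16\ge\rho/(128d_0)$. $\square$

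**Proof of Theorem 3.** Combine Theorems 1 and 2 with Proposition 2. For (1), note that $\min\{1,d/(nL)\}\le\rho\le\epsilon^{-1}\min\{1,d/(nL)\}$. $\square$

## E The Jackson factorial estimator

Nothing above depends on this appendix. The estimator and the outline of its analysis are from CausalSmith [2026]. The main shortening is that the clipping bound alone controls both the variance and the cost of pilot failure. Constants here may depend on $\epsilon$.

**Definition 5 (The estimator $\widehat V^{\rm JF}$).** We state it in units of counts, which is equivalent to the original by homogeneity of $f$. Put $m=n/8$ and $K=\max\{2,\lfloor\kappa L\rfloor\}$.

If $d<D_0$, output the empirical value $\sum_x\widehat p_x\max_a\widehat\mu_{ax}$, with $0/0=0$. If $d\ge D_0$ and $d>nL$, output $1/2$. Otherwise draw $M\sim\mathrm{Pois}(n/4)$, and split the first $M$ observations by fair coins into pilot counts $N'$ and evaluation counts $N$. In each cell, proceed as follows.

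1. Put $h_j=H_0(\sqrt{N_j'L}+L)$ and $Q=\prod_j[(N_j'-h_j)^+,N_j'+h_j]$. Let $b$ and $r$ be the center and the vector of radii of $Q$, and let $\sigma=\sum_jr_j$.
2. Let $J(t)\propto\{\sin(Kt/2)/\sin(t/2)\}^4$ be a probability density on $[-\pi,\pi]$. With coordinatewise operations, define $P$ by
$$P(b+r\cos\phi)=\int_{[-\pi,\pi]^4}f\big(b+r\cos(\phi+t)\big)\prod_jJ(t_j)\,dt.$$
Since $J$ is an even trigonometric polynomial of degree $2K-2$, $P$ is a polynomial of degree at most $2K$ in each variable.
3. Form $\widehat P$ by expanding $P(u)$ about $b$ and replacing each $(u_j-b_j)^k$ by $\Gamma_{j,k}=\sum_l\binom kl(-b_j)^{k-l}(N_j)_l$, where $(N)_l$ is the falling factorial.
4. Let $T_x$ be $\widehat P$ clipped to the interval $f(b)\pm d^{1/4}(1+\epsilon^{-1})\sigma$.

Output the conditional expectation of $\mathbf 1\{M\le n\}\,\Pi(m^{-1}\sum_xT_x)$ given the sample.

**Proof of Proposition 3.**

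1. *The easy branches.* The empirical frequencies satisfy $\widehat\mu_{ax}\widehat q_{a0,x}=(1-\widehat\mu_{ax})\widehat q_{a1,x}$. Hence
$$\epsilon p_x|\widehat\mu_{ax}-\mu_{ax}|\le|\widehat\mu_{ax}q_{a0,x}-(1-\widehat\mu_{ax})q_{a1,x}|\le\sum_y|\widehat q_{ay,x}-q_{ay,x}|.$$
The empirical value therefore has error at most $(1+\epsilon^{-1})\|\widehat q-q\|_1$, and risk $O(1/n)$ when $d=2$. The branch $d>nL$ is trivial.

   Assume now $3\le d\le nL$. As in (3), we may ignore the cap $M\le n$ at cost $O(1/n)$. Fix a cell and put $\lambda=mq_x$, $\Lambda=mp_x$ and $v=\sqrt{\Lambda L}+L$. All $N_j,N_j'$ are independent $\mathrm{Pois}(\lambda_j)$ variables. Note that $h_j/2\le r_j\le h_j$, $E\sigma^2\lesssim v^2$ and $L\lesssim K\le2L$.

2. *Variance and pilot failure.* Since $N'\in Q$, clipping and Proposition 1 give $|T_x-f(\lambda)|\lesssim d^{1/4}\sigma+\|N'-\lambda\|_1$. So
$$E\{T_x-f(\lambda)\}^2\lesssim\sqrt d\,v^2.\tag{5}$$
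Let $e_j=|N_j'-\lambda_j|$. With probability at least $1-2e^{-L}$,
$$e_j\le\sqrt{2\lambda_jL}+L\le\sqrt{2N_j'L}+e_j/2+2L,$$
which implies $e_j\le h_j$. Thus $\Pr(\lambda\notin Q)\le8/(ed)$. By (5) and Cauchy–Schwarz, this event contributes $O(d^{-1/4}v)$ to the bias. In steps 3 and 4, condition on a pilot with $\lambda\in Q$.

3. *Approximation.* Before normalization, $J(t)$ is at most $\min\{K,\pi/|t|\}^4$, and it is at least $(2K/\pi)^4$ for $|t|\le\pi/K$. Hence $\int t^2J\lesssim K^{-2}$ and $\int|t|J\lesssim K^{-1}$. Write $\lambda=b+r\cos\phi$. From $|\cos(\phi_j+t)-\cos\phi_j|\le|t\sin\phi_j|+t^2/2$,
$$|P(\lambda)-f(\lambda)|\lesssim L^{-1}\sum_jr_j|\sin\phi_j|+\sigma/L^2.$$
Now $r_j^2\sin^2\phi_j$ is the product of the distances from $\lambda_j$ to the ends of its interval, so it is at most $\min\{\sigma^2,2\Lambda\sigma\}$. The expectation of this minimum is $O(\min\{v^2,\Lambda v\})=O(\Lambda L)$, as one sees by separating $\Lambda\ge L$ from $\Lambda<L$. The contribution to the bias is therefore $O(\sqrt{\Lambda/L}+v/L^2)$.

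4. *Clipping.* The generating function of the lifts is $\sum_k\Gamma_{j,k}z^k/k!=e^{-b_jz}(1+z)^{N_j}$. The product of its values at $z$ and $z'$ has mean $\exp\{(\lambda_j-b_j)(z+z')+\lambda_jzz'\}$. Comparing coefficients gives $E(\widehat P\mid N')=P(\lambda)$ and, for $k\le2K$,
$$E(\Gamma_{j,k}^2\mid N')=\sum_l\binom kl^2l!\,\lambda_j^l(\lambda_j-b_j)^{2k-2l}\le(k\lambda_j+r_j^2)^k\le(2r_j^2)^k.$$
The last step uses $k\lambda_j\le4L(N_j'+h_j)\le8h_j^2/H_0\le r_j^2$.

   The polynomial $z\mapsto P(b+rz)-f(b)$ is $O(\sigma)$ on $[-1,1]^4$. So are its tensor Chebyshev coefficients, of which there are at most $(2K+1)^4\le3^{4K}$. By the three-term recurrence, the absolute coefficients of the $k$th Chebyshev polynomial sum to at most $3^k$. The absolute monomial coefficients of our polynomial thus sum to $O(3^{12K}\sigma)$. Independence and Minkowski's inequality give
$$E[\{\widehat P-f(b)\}^2\mid N']\lesssim(3^{24}2^8)^K\sigma^2\le e^{32K}\sigma^2\lesssim d^{1/8}\sigma^2.$$
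Since $|T_x-\widehat P|\le\{\widehat P-f(b)\}^2/(d^{1/4}\sigma)$, clipping contributes $O(d^{-1/8}v)$ to the bias.

5. *Summation.* As $d^{-1/8}\lesssim L^{-2}$, steps 2–4 give $|ET_x-f(\lambda)|\lesssim\sqrt{mp_x/L}+1/L$. The cells are independent, so with (5),
$$E\Big(\frac1m\sum_xT_x-\Psi\Big)^2\lesssim\Big(\sqrt{\frac d{nL}}+\frac d{nL}\Big)^2+\frac{\sqrt d\,(nL+dL^2)}{n^2}\lesssim\frac d{nL}.$$
The last step uses $d\le nL$ and $L^4\lesssim\sqrt d$. $\square$
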